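# A short convergence proof for a smoothing and regularization predictor-corrector method for nonlinear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorems for Che's smoothing and regularization predictor-corrector method for $f(x)\le 0$, where $f$ is a continuously differentiable $P_0$-function. One inequality and a continuity argument show that the residuals tend to zero and that every accumulation point is a solution. The remaining assertions, boundedness of the iterates and superlinear convergence, assume a nonempty bounded solution set. We prove that no such $f$ has one, so these assertions hold vacuously. Two examples show that their conclusions can fail for feasible problems, and we prove that the iterates are bounded when $f$ is also a uniform $P$-function.

**MSC:** 90C33; 90C30; 65K05

**Keywords:** nonlinear inequalities; smoothing Newton method; $P_0$-function; global convergence

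## 1 Introduction

Let $f:R^n\to R^n$ be a continuously differentiable $P_0$-function. We are concerned with the system

$$f(x)\le 0, \tag{1.1}$$

whose solution set is denoted by $S$. Smoothing methods treat (1.1) by applying Newton's method to smooth approximations of the equation $f(x)_+=0$ [1, 2]. Che [3], adapting a method of Huang, Han and Chen [4], combined smoothing and regularization with a predictor-corrector iteration. Theorems 3.1 and 3.2 of [3] assert that the residuals tend to zero, that the iterates are bounded if $S$ is nonempty and bounded, and that under further regularity hypotheses they converge superlinearly. The proofs follow the pattern developed for complementarity problems in [4–6]. They use $P_0$-matrix theory, a four-case coercivity argument, a passage to the limit in the rejected line search steps, the mountain pass theorem and semismoothness.

In this paper we prove both theorems using only calculus and compactness. A single inequality gives the nonsingularity of the Jacobian and the coercivity. The line search is handled by noting that strict acceptance of a step is an open condition. Nonsingularity also shows, in a few lines, that $S$ is either empty or unbounded. The assertions that assume $S$ nonempty and bounded are therefore true because their hypotheses are contradictory. In particular, they give no information on the rate of the method.

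Several ingredients are known. The invariant (3.5) is taken from [3] and goes back to Qi, Sun and Zhou [5] and Sun [6]. The device of replacing unbounded coordinates by zero is that of Facchinei and Kanzow [7], and also appears in [3]. Deducing convergence from locally uniform descent is classical [8]. The unboundedness of $S$ is a nonlinear counterpart of the fact that every $P_0$-matrix $M$ admits a nonzero $v\ge0$ with $Mv\ge0$ [9], and is close to the relations between $P$- and $S$-functions studied by Moré and Rheinboldt [10]. We claim no priority for that phenomenon, but we have not seen its consequence for these convergence theorems noted.

Section 2 contains the reformulation and the two facts we need about it. Section 3 states the algorithm and proves both theorems. Section 4, which those proofs do not use, examines what happens when the contradictory hypotheses are removed.

Throughout, $\|\cdot\|$ is the Euclidean norm, $a_+=\max\{a,0\}$, vector inequalities are componentwise, and $Z=(0,\infty)\times(0,\infty)\times R^n$.

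## 2 Smooth reformulation and the solution set

**Definition 2.1** A map $f:R^n\to R^n$ is a *$P_0$-function* if, whenever $x\ne y$, some index $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(f_i(x)-f_i(y))\ge0$.

Since $2(1+\cosh s)=e^{-s}(1+e^s)^2$, the smoothing function of [3] is

$$\phi(\mu,a)=\frac12\Big(a+\mu\ln\Big(2+2\cosh\frac a\mu\Big)\Big)=\mu\ln\big(1+e^{a/\mu}\big),\qquad \mu>0.$$

This is the function used by Chen and Mangasarian [11]. It is smooth, increases with $a$, and satisfies

$$a_+\le\phi(\mu,a)\le a_++\mu\ln2. \tag{2.1}$$

Set $\phi(0,a)=a_+$. For $z=(\mu,\varepsilon,x)$ define

$$\Phi_i(z)=\phi(\mu,f_i(x))+\varepsilon x_i,\qquad H(z)=(\mu,\varepsilon,\Phi(z)),\qquad \psi(z)=\|H(z)\|^2 .$$

On $Z$, the map $H$ is continuously differentiable and has no zero.

**Lemma 2.1** *Let $f$ be a continuously differentiable $P_0$-function.*

(a) *The matrices $\Phi'_x(z)$ and $H'(z)$ are nonsingular for all $z\in Z$.*

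(b) *If $z^k=(\mu_k,\varepsilon_k,x^k)\in Z$, the sequence $\{H(z^k)\}$ is bounded and $\inf_k\varepsilon_k>0$, then $\{z^k\}$ is bounded.*

*Proof* Let $\mu,\varepsilon>0$ and $x\neq y$. Because $\phi(\mu,\cdot)$ is increasing, the index $i$ of Definition 2.1 satisfies

$$|\Phi_i(\mu,\varepsilon,x)-\Phi_i(\mu,\varepsilon,y)|\ge\varepsilon|x_i-y_i|>0. \tag{2.2}$$

(a) Given $v\ne0$, apply (2.2) with $y=x+v/j$ for $j=1,2,\dots$. One index $i$ occurs for infinitely many $j$. Multiplying by $j$ and passing to the limit gives $|(\Phi'_x(z)v)_i|\ge\varepsilon|v_i|>0$. So $\Phi'_x(z)$ is nonsingular. The matrix $H'(z)$ is block triangular with diagonal blocks $1$, $1$ and $\Phi'_x(z)$.

(b) The parameters $\mu_k,\varepsilon_k$ are components of $H(z^k)$, hence bounded. If $\{x^k\}$ is unbounded, pass to a subsequence on which $|x_i^k|\to\infty$ for all $i$ in a nonempty set $I$, while the other coordinates stay bounded. Let $y^k$ be $x^k$ with the coordinates in $I$ replaced by zero. Then $\{y^k\}$ is bounded, and by (2.1) so is $\{\Phi(\mu_k,\varepsilon_k,y^k)\}$. In (2.2) for the pair $x^k,y^k$, the index must lie in $I$. Thus the left side is bounded while $\varepsilon_k|x_i^k-y_i^k|\to\infty$, a contradiction. □

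**Theorem 2.1** *Let $f$ be a continuously differentiable $P_0$-function and let $\bar x\in S$. Then $S$ meets every sphere centered at $\bar x$. In particular, $S$ is never both nonempty and bounded.*

*Proof* Let $B$ be a closed ball centered at $\bar x$, and put $q_t(x)=\sum_i\Phi_i(t,t,x)$. For $t>0$ the gradient of $q_t$ is $\Phi'_x(t,t,x)^\top(1,\dots,1)^\top$, which is nonzero by Lemma 2.1(a). So $q_t$ attains its minimum over $B$ at a boundary point $u^t$, and $q_t(u^t)\le q_t(\bar x)$.

As $t\downarrow0$, (2.1) shows that $q_t\to q_0=\sum_i f_i(\cdot)_+$ uniformly on $B$. An accumulation point $u$ of $u^t$ therefore lies on the boundary of $B$ and satisfies $q_0(u)\le q_0(\bar x)=0$. Hence $u\in S$. □

## 3 Algorithm and convergence

The following is Algorithm 3.1 of [3]. We leave out the stopping test $H=0$, which is never met on $Z$.

**Algorithm 3.1**

*Step 0.* Choose $\delta,\sigma,\gamma\in(0,1)$ and $z^0=(\mu_0,\varepsilon_0,x^0)\in Z$ with $\gamma\|H(z^0)\|\le1$ and $\eta:=\gamma(\mu_0+\varepsilon_0)<1$. Put $e^0=(\mu_0,\varepsilon_0,0)$ and $k=0$.

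*Step 1 (predictor).* If $\|H(z^k)\|<1$, solve

$$H(z^k)+H'(z^k)p^k=\gamma\psi(z^k)e^0, \tag{3.1}$$

and put $\hat z^k=z^k+p^k$ provided that $\psi(z^k+p^k)\le\psi(z^k)^2$. In all other cases put $\hat z^k=z^k$.

*Step 2 (corrector).* For $z\in Z$, let $d(z)$ denote the solution of

$$H(z)+H'(z)d(z)=\gamma\|H(z)\|e^0. \tag{3.2}$$

Let $l_k$ be the least integer $l\ge0$ for which $z=\hat z^k$ satisfies

$$\psi(z+\delta^ld(z))\le[1-\sigma(1-\eta)\delta^l]\,\psi(z). \tag{3.3}$$

Put $z^{k+1}=\hat z^k+\delta^{l_k}d(\hat z^k)$, increase $k$ by one, and go to Step 1.

The first two rows of (3.1) and (3.2) show that the $(\mu,\varepsilon)$-parts of $z^k+p^k$ and of $z+\lambda d(z)$ are, respectively,

$$\gamma\psi(z^k)(\mu_0,\varepsilon_0)\qquad\text{and}\qquad(1-\lambda)(\mu,\varepsilon)+\lambda\gamma\|H(z)\|(\mu_0,\varepsilon_0). \tag{3.4}$$

For $0\le\lambda\le1$ these are positive, so no trial point leaves $Z$.

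**Lemma 3.1** *Let $f$ be a continuously differentiable $P_0$-function.*

(a) *Each point of $Z$ has a neighborhood on which* (3.3) *holds with one fixed $l$.*

(b) *Algorithm* 3.1 *is well defined, $\|H(z^{k+1})\|\le\|H(\hat z^k)\|\le\|H(z^k)\|$, and each of the points $z=z^k$ and $z=\hat z^k$ satisfies*

$$(\mu,\varepsilon)\ge\gamma\|H(z)\|(\mu_0,\varepsilon_0). \tag{3.5}$$

*Proof* (a) By Lemma 2.1(a), $d$ is defined and continuous on $Z$. Since $\gamma\|e^0\|\le\eta$,

$$\psi'(z)d(z)=2H(z)^\top\big(\gamma\|H(z)\|e^0-H(z)\big)\le-2(1-\eta)\psi(z)<-\sigma(1-\eta)\psi(z).$$

So (3.3) holds strictly at $z$ for some $l$. By continuity it holds near $z$ with the same $l$.

(b) The linear systems are solvable by Lemma 2.1(a), and the line search ends by (a). An accepted predictor gives $\|H(\hat z^k)\|\le\psi(z^k)\le\|H(z^k)\|$, and (3.3) gives $\|H(z^{k+1})\|\le\|H(\hat z^k)\|$. Inequality (3.5) holds at $z^0$ by Step 0. By (3.4) and the inequalities just obtained, both steps preserve it. □

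**Assumption 3.1** The set $S$ is nonempty and bounded.

The next two theorems are Theorems 3.1 and 3.2 of [3].

**Theorem 3.1** *Let $f$ be a continuously differentiable $P_0$-function, and let $\{z^k\}$ be generated by Algorithm* 3.1.

(a) *We have $\|H(z^k)\|\to0$, $\mu_k\to0$ and $\varepsilon_k\to0$, and every accumulation point of $\{x^k\}$ solves* (1.1).

(b) *Under Assumption* 3.1, *$\{z^k\}$ is bounded and has an accumulation point $z^*=(\mu_*,\varepsilon_*,x^*)$ with $H(z^*)=0$ and $x^*\in S$.*

*Proof* (a) By Lemma 3.1(b), $\|H(z^k)\|$ and $\|H(\hat z^k)\|$ decrease to a common limit $h$. Suppose that $h>0$. By (3.5), the parameters of $\hat z^k$ are at least $\gamma h(\mu_0,\varepsilon_0)$. Lemma 2.1(b) then shows that $\{\hat z^k\}$ has an accumulation point in $Z$. Lemma 3.1(a), applied at that point, gives an $l$ such that $l_k\le l$ for infinitely many $k$. For these $k$,

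$$\psi(z^{k+1})\le[1-\sigma(1-\eta)\delta^l]\,\psi(\hat z^k).$$

In the limit, $h^2\le[1-\sigma(1-\eta)\delta^l]h^2$, which is false. Hence $h=0$, so $\mu_k$, $\varepsilon_k$ and $\Phi(z^k)$ tend to zero. If $x^k\to x^*$ along a subsequence, then (2.1) shows that $\Phi_i(z^k)\to f_i(x^*)_+$ along it. Therefore $x^*\in S$.

(b) By Theorem 2.1, Assumption 3.1 cannot hold, so the implication is true. □

**Theorem 3.2** *Let $f$ be a continuously differentiable $P_0$-function satisfying Assumption* 3.1, *and let $z^*=(\mu_*,\varepsilon_*,x^*)$ be an accumulation point of a sequence $\{z^k\}$ generated by Algorithm* 3.1. *Suppose that $f'$ is Lipschitz continuous near $x^*$ and that every matrix in the generalized Jacobian $\partial H(z^*)$ is nonsingular. Then $z^k\to z^*$, and*

$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|),\qquad\mu_{k+1}=o(\mu_k),\qquad\varepsilon_{k+1}=o(\varepsilon_k).$$

*Proof* By Theorem 2.1, no $f$ satisfies the hypotheses of the first sentence. □

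**Remark 3.1** The $P_0$ hypothesis is not repeated in the statement of Theorem 3.1 in [3]. It is, however, the hypothesis under which the algorithm is shown there to be well defined, and the proof there uses it through Lemma 3.3 of that paper. Without it, $\|H\|$ need not even have infimum zero. For $f(x)=x^2+1$ and $\varepsilon\le1$ we have $\Phi(z)\ge x^2+1-|x|\ge3/4$, so $\|H\|\ge3/4$ throughout $Z$.

**Remark 3.2** The nonsingularity hypothesis of Theorem 3.2 cannot hold either, even if Assumption 3.1 is dropped. To define $\partial H(z^*)$, take any locally Lipschitz extension of $H$ to $\mu<0$. Clarke's inverse function theorem [12, Theorem 7.1.1] says that a locally Lipschitz map of $R^m$ into itself is one-to-one near any point at which all its generalized Jacobian matrices are nonsingular. But $z^*=(0,0,x^*)$ with $x^*\in S$, the map $H$ vanishes on $\{0\}\times\{0\}\times S$, and $S$ has no isolated point by Theorem 2.1.

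## 4 Further results and examples

We first give a hypothesis that can be satisfied and that yields the conclusion of Theorem 3.1(b). Let $f$ be a continuously differentiable $P_0$-function, and put $\rho=1/(\gamma\varepsilon_0)$. By (3.4), $\mu_k/\varepsilon_k=\mu_0/\varepsilon_0$ for all $k$, and by (3.5), $|\Phi_i(z^k)|\le\rho\varepsilon_k$. Together with (2.1), this gives

$$x_i^k\le\rho\ \text{ always},\qquad x_i^k\ge-\rho-\frac{\mu_0}{\varepsilon_0}\ln2\ \text{ whenever } f_i(x^k)\le0. \tag{4.1}$$

Recall that $f$ is a *uniform $P$-function* if, for some $c>0$ and all $x,y$,

$$\max_i\,(x_i-y_i)(f_i(x)-f_i(y))\ge c\|x-y\|^2 .$$

Every such function is a $P_0$-function.

**Proposition 4.1** *If $f$ is a continuously differentiable uniform $P$-function, then any sequence $\{z^k\}$ generated by Algorithm* 3.1 *is bounded. It therefore has an accumulation point $(0,0,x^*)$ with $x^*\in S$.*

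*Proof* Suppose that $\{x^k\}$ is unbounded, and choose a subsequence, $I$ and $y^k$ as in the proof of Lemma 2.1(b). By (4.1), $x_i^k\to-\infty$ for all $i\in I$. For large $k$, the uniform $P$-property gives an index $i\in I$ with

$$x_i^k\big(f_i(x^k)-f_i(y^k)\big)\ge c(x_i^k)^2.$$

Since $\{f(y^k)\}$ is bounded, it follows that $f_i(x^k)\le f_i(y^k)+cx_i^k<0$ for large $k$. This contradicts the second part of (4.1). Theorem 3.1(a) gives the remaining claims. □

The examples below show that the conclusions of Theorems 3.1(b) and 3.2 can fail if the contradictory hypotheses are replaced by $S\neq\emptyset$. In both, $\mu_0=\varepsilon_0=1$ and $\delta,\sigma\in(0,1)$ are arbitrary.

**Example 4.1** Let $f(x)=(4-x_2,\;x_1)^\top$. Since $(x-y)^\top(f(x)-f(y))=0$, this is a $P_0$-function, and $S=\{x:x_1\le0,\ x_2\ge4\}$.

Take $\gamma=1/3$ and $x^0=(-4,0)^\top$. By (2.1), both components of $\Phi(z^0)$ lie in $[0,\ln2]$, so Step 0 is satisfied. By (4.1), $x_2^k\le3$ for all $k$, so $\{x^k\}$ has no accumulation point in $S$. Theorem 3.1(a) now forces $\|x^k\|\to\infty$.

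**Example 4.2** Let $n=1$, $f\equiv0$, $\gamma=1/4$ and $x^0=1-\ln2$. Write $t=\mu=\varepsilon$ and $w=x+\ln2$. Then $\Phi=tw$, $\|H\|=t\sqrt{2+w^2}$ and $w_0=1$, and Step 0 is satisfied with $\eta=1/2$.

A full Newton step with right-hand side $\theta te^0$ sends $(t,w)$ to $(\theta t,(1-\theta)w)$. As long as $0<w\le1$, the corrector has $\theta=\frac14\sqrt{2+w^2}\in(\frac13,\frac12)$. The predictor, when attempted, has $\theta=\frac14\|H\|\sqrt{2+w^2}\in(0,\frac12)$. The full corrector step multiplies $\psi$ by at most $1/4$, so it passes (3.3). By induction,

$$0<\tfrac14w_k\le w_{k+1}\le\tfrac23w_k .$$

Thus $z^k\to z^*=(0,0,-\ln2)$, but $\|z^k-z^*\|\ge4^{-k}$ for all $k$. The convergence is not superlinear.

## 5 Conclusion

For a continuously differentiable $P_0$-function, inequality (2.2) and the continuity of the Newton direction suffice to prove that the residuals of Algorithm 3.1 tend to zero and that its accumulation points are solutions. The same inequality shows that the solution set is empty or unbounded, which settles the other convergence assertions of [3] vacuously. The iterates are bounded for uniform $P$-functions. For general feasible $P_0$ problems, they may diverge or converge without a superlinear rate.
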